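\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eTF}{\epsilon_{\rm TF}}
\DeclareMathOperator{\tr}{tr}

\title{Transformers with Annealed Step Sizes: A Short Proof of\\ Universal In-Context Learning in Path Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

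\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) asks one transformer with frozen weights to solve many regression tasks from examples in its prompt. Cheng, Guo and Hambly proved that a causal softmax transformer can do this for functionals of dependent stochastic paths, by emulating the Lasso on signature features. Their construction is tuned to a truncated set of prompts and has $\cO(\eTF^{-3})$ layers at accuracy $\eTF$.

We give a short, self-contained proof of their theorem. Letting the step size decay linearly across the layers yields one optimization bound valid for every prompt, whose expectation is controlled by the assumed fourth moments. The error analysis can then be carried out for an exact algorithm, and the transformer is recovered by a one-parameter limit. With the same assumptions, heads and widths, the depth drops to $\cO(\eTF^{-1})$.
\end{abstract}

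\section{Introduction}

\paragraph{In-context learning with transformers.}
A transformer learns in context when it reads labeled examples and predicts the label of a query with no change to its weights. One explanation is that its layers execute an optimization method. \citet{vonoswald} realized gradient descent with linear attention, and observed that subtracting a second softmax head approximately produces a linear one. \citet{bai} obtained in-context Lasso from proximal gradient descent, using ReLU attention for the gradient and an MLP for the proximal map.

\paragraph{In-context Lasso on path signatures.}
\citet[Theorem~3.2]{cgh} established such a guarantee for causal softmax attention and signature features of dependent paths. Theirs is the only proof of this result that we know. Its main complication is that the features are unbounded, so no constant step size is stable on all prompts. The authors therefore fix a truncation radius and tune to it the step size, the depth, a per-layer tolerance and two pairs of attention parameters. They import a convergence rate, propagate the attention error through it, and bound three losses separately on the discarded prompts.

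Can the algorithm be chosen so that no prompt has to be discarded?

\paragraph{Step-size annealing.}
\citet{zamani} used linearly decaying step sizes to obtain optimal last-iterate rates for the subgradient method. \citet{attia} showed that annealed stochastic gradient descent tolerates an overly large initial step, because the analysis can start at a time when the steps have become small enough. We borrow this idea and let the starting time depend on the prompt.

\paragraph{Our work.}
We reprove the theorem of \citet{cgh} without invoking any result on transformers, proximal methods or the Lasso.
\begin{itemize}
\item After $L$ linearly decaying steps, the Lasso objective gap is $\cO(T^2/L)$ on \emph{every} prompt, where $T$ is the trace of the Gram matrix (Lemma~\ref{lem:opt}). Fourth moments of the features bound $\E T^2$. This replaces both the imported rate and the tuning to a truncation radius, and it lowers the depth from $\cO(\eTF^{-3})$ to $\cO(\eTF^{-1})$.

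\item All rates are proved for the exact iteration, which is the limit of transformers of the same depth as one parameter $\tau$ tends to zero (Lemma~\ref{lem:tf}). No rate in this limit is needed. Given the accuracy, the only choices are $L$ and then $\tau$.
\end{itemize}
The token layout, the use of a zero anchor and the MLP are those of \citet{cgh}, and our attention heads are a one-parameter variant of theirs. Lemma~\ref{lem:stat} condenses their version of the classical cone argument \citep{bickel,negahban}.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, and $a_+=\max\{a,0\}$, taken entrywise on vectors.

\subsection{Transformer Architecture}

\begin{definition}[Transformer]
Let $h_0,h_1,\ldots\in\R^n$ be tokens. A \emph{head} of dimension $d_h$ consists of linear maps $Q,K:\R^n\to\R^{d_h}$ and $V:\R^n\to\R^n$. A \emph{masked softmax attention block} with heads $(Q_j,K_j,V_j)$ performs the update
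\begin{equation}
h_t\longmapsto h_t+\sum_j\sum_{i=0}^t
\frac{\exp\langle Q_jh_t,K_jh_i\rangle}{\sum_{k=0}^t\exp\langle Q_jh_t,K_jh_k\rangle}\,V_jh_i .
\end{equation}
An \emph{MLP block} of width $n'$ maps each token $h$ to $h+W_2(W_1h)_+$, where $W_1\in\R^{n'\times n}$ and $W_2\in\R^{n\times n'}$. A \emph{layer} is an attention block followed by an MLP block. A \emph{transformer} is a composition of layers, each with its own weights.
\end{definition}

\subsection{Path Representation by the Signature}

For a path $X:[0,1]\to\R^d$, let $\widetilde X_t=(t,X_t)$, with coordinates numbered $0,\ldots,d$ and with the origin prepended if $X_0\ne0$. The pruned signature $\psi(X)\in\R^P$ of level $M$, where $P=(d+1)^M$, lists the constant $1$ and the Stratonovich integrals
\[
\int_{t_1<\cdots<t_k}\mathrm d\widetilde X^{i_1}_{t_1}\cdots\mathrm d\widetilde X^{i_k}_{t_k},
\qquad 1\le k\le M,\quad i_k\neq0 .
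\]
The proof of the theorem uses only that the first coordinate of $\psi$ is $1$.

\section{Theory of Signature-Based In-Context Learning}

\subsection{Problem Formulation}

The setting is that of \citet{cgh}. A task $w\in\mathcal W$ specifies a functional $f_w$ and the joint law $\P_w$ of a process $Z$ in $\R^d$ and noise variables $\xi_i$. Put
\[
X_i=(Z_{i-1+t})_{0\le t\le1},\qquad x_i=\psi(X_i),\qquad Y_i=f_w(X_i)+\xi_i .
\]
The pairs $(X_i,Y_i)_{i\le N}$ are the demonstrations and $X_{N+1}$ is the query. No independence is assumed.

\paragraph{Prompt format and readout.}
Tokens have the form $h=[x;y;v;b_{\rm d};b_{\rm q}]\in\R^{2P+3}$ with $x,v\in\R^P$. The prompt $H=(h_0,\ldots,h_{N+1})$ consists of
\begin{equation}
h_0=0,\qquad h_i=[x_i;Y_i;0;1;0]\quad(1\le i\le N),\qquad h_{N+1}=[x_{N+1};0;0;0;1].
\end{equation}
We call $h_0$ the anchor. The prediction $\widehat y$ and the coefficient vector $\widehat\beta$ are the $y$- and $v$-components of the last output token.

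\subsection{Universal Expressivity and Error Bound}

\paragraph{In-context Lasso.}
Define the squared loss, the Lasso objective and the Gram matrix by
\[
F(u)=\frac1{2N}\sum_{i=1}^N(x_i^\top u-Y_i)^2,\qquad
J_\lambda(u)=F(u)+\lambda\norm{u}_1,\qquad
G=\frac1N\sum_{i=1}^Nx_ix_i^\top .
\]
The following assumptions are imposed on every task, with constants that do not depend on $w$.

\begin{Assumption}[Bounded moments]\label{as:mom}
$\E_w\norm{x_i}^4\le B^4$ for all $i$.
\end{Assumption}

\begin{Assumption}[Sparse signature approximation]\label{as:sparse}
Some $\beta^\star=\beta^\star_w\in\R^P$ satisfies $\norm{\beta^\star}\le R$ and $|f_w(X)-\psi(X)^\top\beta^\star|\le\epsilon$ for all $X$. Its support $S$ has $|S|\le s<P$.
\end{Assumption}

\begin{Assumption}[Restricted strong convexity]\label{as:rsc}
With $\alpha>0$, we have $u^\top\E_w[G]u\ge2\alpha\norm{u}^2$ on the cone $\cC(S)=\{u:\norm{u_{S^c}}_1\le4\norm{u_S}_1\}$.
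\end{Assumption}

\begin{Assumption}[Concentration]\label{as:conc}
With probability at least $1-c(PN)^{-4}$,
\begin{equation}\label{eq:gram}
|u^\top(G-\E_w[G])u|\le\alpha\norm{u}^2\qquad\text{for all }u\in\cC(S).
\end{equation}
Also, $\E_w[e^{t\xi_i}\mid X_1,\ldots,X_i,\xi_1,\ldots,\xi_{i-1}]\le e^{\sigma^2t^2/2}$ for all $t\in\R$ and $i\le N$.
\end{Assumption}

Let $\cB=[-R,R]^P$ and $J_\lambda^\star=\min_{\cB}J_\lambda$. Unless stated otherwise, constants in $\cO(\cdot)$ depend only on $N$, $P$ and the constants in the assumptions.

\begin{thm}[Universal ICL of path functionals]\label{thm:main}
Under Assumptions~\ref{as:mom}--\ref{as:conc}, there are a penalty $\lambda>0$ and a constant $C$ with the following property. For each $\eTF>0$ there is a transformer with $\widehat\beta\in\cB$ such that, for all $w\in\mathcal W$,
\begin{gather}
\E_w\bigl(\widehat y-f_w(X_{N+1})\bigr)^2
\le C\Big(\epsilon^2+\frac{\sigma^2s\log(PN)}N+\frac1{PN^2}\Big)+\eTF^2,\label{eq:risk}\\
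\E_w\bigl(\widehat y-x_{N+1}^\top\widehat\beta\bigr)^2\le\eTF^2,\qquad
\E_w\bigl[J_\lambda(\widehat\beta)-J_\lambda^\star\bigr]\le\eTF.\label{eq:lasso}
\end{gather}
It has $\cO(1+\eTF^{-1})$ layers, each with two heads of dimension $P+1$ and an MLP of width $4P+1$. On the tasks with $\beta_w^\star\ne0$, \eqref{eq:risk} holds with a constant depending only on $B,R,\alpha,c$.
\end{thm}

This is Theorem~3.2 of \citet{cgh} with a smaller depth. Their statement leaves the dependence of $C$ unspecified. Their proof selects an index in $S$, so it gives a constant depending on $B,R,\alpha,c$ for the same tasks as ours. When $S=\emptyset$ the cone is $\{0\}$ and both conditions on it are vacuous. Appendix~\ref{app:zero}, which the proof does not use, shows that no such constant exists in that case.

\section{Proof of Theorem~\ref{thm:main}}

Set
\begin{equation}\label{eq:lambda}
\rho=\Big(\epsilon^2+\frac{\sigma^2\log(PN)}N+\frac1{PN^2}\Big)^{1/2},\qquad \lambda=18B\rho,
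\end{equation}
and abbreviate $J=J_\lambda$ and $J^\star=J_\lambda^\star$. Let $D=2R\sqrt P$ be the diameter of $\cB$. The minimizer of $\frac12(u-a)^2+t|u|$ over $u\in[-R,R]$ is
\[
\Pi_t(a)=\operatorname{sign}(a)\min\{(|a|-t)_+,R\}.
\]
We apply $\Pi_t$ entrywise and run $L$ proximal gradient steps of linearly decaying size:
\begin{equation}\label{eq:iter}
v_0=0,\qquad v_{\ell+1}=\Pi_{\eta_\ell\lambda}\bigl(v_\ell-\eta_\ell\nabla F(v_\ell)\bigr),\qquad
\eta_\ell=1-\frac\ell L\quad(0\le\ell<L).
\end{equation}
We show that $v_L$ is a limit of transformer outputs (Step I), that it nearly minimizes $J$ (Step II), and that near-minimizers are close to $\beta^\star$ (Step III).

\subsection{Step I: Construction of the Transformer}

\begin{lemma}[The iteration is a limit of transformers]\label{lem:tf}
Fix $L$. For $0<\tau\le1$ there are transformers with $L+1$ layers, of the shape in Theorem~\ref{thm:main}, whose outputs $\widehat\beta_\tau\in\cB$ and $\widehat y_\tau$ satisfy:
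\begin{enumerate}
\item[(1)] $\widehat\beta_\tau\to v_L$ as $\tau\downarrow0$, uniformly on each bounded set of prompts;
\item[(2)] $|\widehat y_\tau-x_{N+1}^\top\widehat\beta_\tau|=\cO(\tau\norm{x_{N+1}}^2)$ on all prompts.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Optimization layers.}
For a step of size $\eta$, take the two heads
\begin{gather*}
Q_1h=Q_2h=[v;b_{\rm q}],\qquad V_1h=-V_2h=-\frac{\eta}{N\tau^3}[0;0;x;0;0],\\
K_2h=[0;(2b_{\rm d}+3b_{\rm q})\log\tau],\qquad K_1h=K_2h+\tau[x;-y].
\end{gather*}
Every token but the last has $[v;b_{\rm q}]=0$, so both heads attend uniformly there and cancel. Suppose the last token holds $v\in\cB$, and put $r_i=x_i^\top v-Y_i$. Its exponentiated scores are
\[
\begin{array}{c|ccc}
&\text{anchor}&\text{demonstration }i&\text{itself}\\\hline
\text{head 1}&1&\tau^2+\tau^3r_i+\cO(\tau^4)&\tau^3+\cO(\tau^4)\\
\text{head 2}&1&\tau^2&\tau^3
\end{array}
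\]
where, in the proof of (1), constants may also depend on a bound for $\norm H$. Both softmax denominators are $1+\cO(\tau^2)$, so normalizing changes the last two columns by $\cO(\tau^4)$. The anchor has value zero. Hence the block changes only $v$, to
\[
v-\frac\eta N\sum_{i=1}^Nr_ix_i+\cO(\tau)=v-\eta\nabla F(v)+\cO(\tau).
\]
For the MLP, let $t=\eta\lambda$ and use the identity
\[
\Pi_t(a)=a+t-(a+t)_++(a-t)_+-(a-t-R)_++(-a-t-R)_+ .
\]
Multiply each constant in it by $b_{\rm q}$. With four hidden units for each coordinate of $v$ and one for $b_{\rm q}=(b_{\rm q})_+$, we get an MLP of width $4P+1$ that applies $\Pi_t$ to $v$ in the last token and changes nothing else. In particular, $v$ returns to $\cB$ on every prompt.

Since $\Pi_t$ is $1$-Lipschitz, this layer performs a step of \eqref{eq:iter} up to $\cO(\tau)$. The exact steps are uniformly Lipschitz in $v$ on a bounded set of prompts, so stacking $L$ layers gives (1).

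\textbf{Label readout layer.}
Let $\phi(a)=e^a/(N+1+e^a)$. Append a layer with zero MLP weights and
\[
Q_1h=Q_2h=[x;0],\qquad K_1h=[\tau v;0],\qquad K_2=0,\qquad
V_1h=-V_2h=\frac{[0;b_{\rm q};0;0;0]}{\tau\phi'(0)} .
\]
Only the last token has a nonzero key or value. With $z=x_{N+1}^\top\widehat\beta_\tau$, the output is therefore
\[
\widehat y_\tau=\frac{\phi(\tau z)-\phi(0)}{\tau\phi'(0)}=z+\cO(\tau z^2),
\]
because $\phi''=\phi(1-\phi)(1-2\phi)$ is bounded. As $|z|\le D\norm{x_{N+1}}$, this gives (2).
\end{proof}

\subsection{Step II: An Optimization Bound for Every Prompt}

Let $T=\tr G$. Then $0\preceq G\preceq TI$, and $T\ge1$ because the first feature is $1$.

\begin{lemma}[Annealed proximal gradient descent]\label{lem:opt}
For every prompt, $J(v_L)-J^\star\le D^2T^2/L$.
\end{lemma}

\begin{proof}
We start with the usual one-step estimate \citep[cf.][]{beck}, keeping the term caused by an overlong step. A step of size $\eta$ from $v\in\cB$ ends at the minimizer $v^+$ over $\cB$ of
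\[
g(u)=2\eta J(u)+(u-v)^\top(I-\eta G)(u-v),
\]
since $g(u)$ differs by a constant from $\norm{u-v+\eta\nabla F(v)}^2+2\eta\lambda\norm u_1$. Strong convexity gives $g(u)\ge g(v^+)+\norm{u-v^+}^2$ for $u\in\cB$. Using $0\preceq G\preceq TI$, we obtain
\begin{equation}\label{eq:step}
2\eta\bigl(J(v^+)-J(u)\bigr)\le\norm{u-v}^2-\norm{u-v^+}^2+(\eta T-1)\norm{v^+-v}^2 .
\end{equation}
Consider only the last $m=\lceil L/T\rceil\le L$ steps, whose sizes are $m/L,\ldots,1/L$. The first of them has $\eta T=mT/L\ge1$. The others have $\eta T<1$, so they do not increase $J$, by \eqref{eq:step} with $u=v$. Thus all $m$ steps have $J(v^+)\ge J(v_L)$. Summing \eqref{eq:step} over them, with $u$ a minimizer of $J$ on $\cB$, gives
\[
\frac{m(m+1)}L\bigl(J(v_L)-J^\star\bigr)\le D^2+\Big(\frac{mT}L-1\Big)D^2=\frac{mTD^2}L .
\]
Hence $J(v_L)-J^\star\le TD^2/(m+1)\le D^2T^2/L$.
\end{proof}

\subsection{Step III: Statistical Rate of the Lasso}

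The basis vectors $e_k$ with $k\in S$ lie in $\cC(S)$, so Assumptions~\ref{as:mom} and~\ref{as:rsc} give
\begin{equation}\label{eq:trace}
2\alpha|S|\le\E_wT\le B^2 .
\end{equation}

\begin{lemma}[Near-minimizers are close to the target]\label{lem:stat}
Let $S\ne\emptyset$. There is an event $\cE$ with $\P_w(\cE^c)\le(c+1)(PN)^{-4}$ on which $T\le2PB^2$ and, for all $u\in\R^P$,
\[
\norm{u-\beta^\star}\le\max\Big\{\frac{4\lambda\sqrt{|S|}}\alpha,\ \frac{10}\lambda\bigl(J(u)-J(\beta^\star)\bigr)\Big\}.
\]
\end{lemma}

\begin{proof}
Here $P>|S|\ge1$. Put $t=\log(PN)/(NB\rho)$. By successive conditioning in Assumption~\ref{as:conc}, each of the $2P$ variables
\[
\exp\Big(\pm t\sum_{i=1}^Nx_{ij}\xi_i-\frac{\sigma^2t^2}2\sum_{i=1}^Nx_{ij}^2\Big),\qquad 1\le j\le P,
\]
has mean at most $1$. Let $\cE$ be the event that all of them are at most $(PN)^6$ and that \eqref{eq:gram} holds. Markov's inequality and $2P(PN)^{-6}\le(PN)^{-4}$ give the bound on $\P_w(\cE^c)$. From now on we work on $\cE$.

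For $k\in S$ and $j\ne k$, both vectors $e_k\pm e_j$ lie in $\cC(S)$. Averaging \eqref{eq:gram} over the two and using \eqref{eq:trace} gives $G_{jj}+G_{kk}\le B^2+2\alpha\le2B^2$. So every diagonal entry of $G$ is at most $2B^2$, and $T\le2PB^2$. Split $Y_i-x_i^\top\beta^\star$ into the approximation error and the noise. Cauchy--Schwarz for the first part and the definition of $\cE$ for the second give
\[
|\partial_jF(\beta^\star)|\le\epsilon\sqrt{G_{jj}}+\frac{\sigma^2t}2G_{jj}+\frac{6\log(PN)}{Nt}
\le(\sqrt2+1+6)B\rho\le\frac\lambda2 .
\]
Let $\Delta=u-\beta^\star$. Expanding $F$ at $\beta^\star$ and using $\norm u_1-\norm{\beta^\star}_1\ge\norm{\Delta_{S^c}}_1-\norm{\Delta_S}_1$, we get
\[
J(u)-J(\beta^\star)\ge\frac12\Delta^\top G\Delta+\frac\lambda2\bigl(\norm{\Delta_{S^c}}_1-3\norm{\Delta_S}_1\bigr).
\]
If $\Delta\notin\cC(S)$, the bracket is at least $\norm\Delta_1/5$, so the right side is at least $\lambda\norm\Delta/10$. If $\Delta\in\cC(S)$, Assumption~\ref{as:rsc} and \eqref{eq:gram} show that the right side is at least $\frac12\norm\Delta\bigl(\alpha\norm\Delta-3\lambda\sqrt{|S|}\bigr)$. This exceeds $\lambda\norm\Delta/10$ whenever $\norm\Delta>4\lambda\sqrt{|S|}/\alpha$.
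\end{proof}

\subsection{The Error-bound Analysis}

Write $x=x_{N+1}$, and take $L^p$ norms under $\P_w$.

\paragraph{The exact iteration.}
Jensen's inequality gives $\E_wT^2\le B^4$, so by Lemma~\ref{lem:opt},
\begin{equation}\label{eq:gap}
\E_w[J(v_L)-J^\star]\le D^2B^4/L .
\end{equation}
Suppose $S\ne\emptyset$. Since $v_L,\beta^\star\in\cB$, Lemmas~\ref{lem:opt} and~\ref{lem:stat} give
\[
\norm{v_L-\beta^\star}\le\frac{4\lambda\sqrt{|S|}}\alpha+\frac{40D^2P^2B^4}{\lambda L}+D\mathbf 1_{\cE^c}.
\]
By H\"older's inequality, which allows any dependence between $x$ and $v_L$,
\begin{equation}\label{eq:exact}
\norm{x^\top v_L-f_w(X_{N+1})}_{L^2}\le\epsilon+B\norm{v_L-\beta^\star}_{L^4}\le A+\cO(1/L),
\end{equation}
where
\[
A=\epsilon+\frac{4B\lambda\sqrt{|S|}}\alpha+\frac{2BR(c+1)^{1/4}}{N\sqrt P}.
\]
From \eqref{eq:lambda} and $|S|\le\min\{s,B^2/(2\alpha)\}$ we obtain
\begin{equation}\label{eq:A}
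2A^2\le C\Big(\epsilon^2+\frac{\sigma^2s\log(PN)}N+\frac1{PN^2}\Big)
\end{equation}
with $C$ depending only on $B,R,\alpha,c$. If $S=\emptyset$, then \eqref{eq:exact} holds with $A=\epsilon+BD$, and \eqref{eq:A} holds with $C=4+4B^2D^2PN^2$.

\paragraph{Passing to the transformer.}
Fix $L$. We have $|Y_i|\le R\norm{x_i}+\epsilon+|\xi_i|$ and the noise is sub-Gaussian, so $\sup_w\E_w\norm H^4=\cO(1)$. Let $\delta_\tau=\sup_w\norm{\widehat\beta_\tau-v_L}_{L^4}$. For every $\kappa>0$, Markov's inequality gives
\[
\delta_\tau^4\le\sup_{\norm H\le\kappa}\norm{\widehat\beta_\tau-v_L}^4+\cO(\kappa^{-4}),
\]
so $\delta_\tau\to0$ as $\tau\downarrow0$, by Lemma~\ref{lem:tf}(1). On $\cB$, the function $J$ has Lipschitz constant $\cO(1+\norm H^2)$, which is bounded in $L^2$. Lemma~\ref{lem:tf}(2) and H\"older's inequality now give, uniformly in $w$,
\begin{equation}\label{eq:transfer}
\norm{\widehat y_\tau-x^\top\widehat\beta_\tau}_{L^2}
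+\norm{x^\top(\widehat\beta_\tau-v_L)}_{L^2}
+\E_w|J(\widehat\beta_\tau)-J(v_L)|
=\cO(\tau+\delta_\tau)\longrightarrow0 .
\end{equation}

\paragraph{Transformer configuration.}
Choose $L=\cO(1+\eTF^{-1})$ so that the terms of order $1/L$ in \eqref{eq:gap} and \eqref{eq:exact} are at most $\eTF/4$. Then choose $\tau$ so that the sum in \eqref{eq:transfer} is at most $\eTF/4$ for all $w$. The transformer of Lemma~\ref{lem:tf} satisfies \eqref{eq:lasso}, and
\[
\E_w\bigl(\widehat y_\tau-f_w(X_{N+1})\bigr)^2\le(A+\eTF/2)^2\le2A^2+\eTF^2 .
\]
Together with \eqref{eq:A}, this proves \eqref{eq:risk} and the theorem. \qed

\section{Conclusion}

A linearly decaying step size lets one fixed iteration handle prompts of every magnitude, at a cost that fourth moments control. This gives a shorter proof of the theorem of \citet{cgh} and a shallower transformer. Unlike in their construction, the optimization layers do not share weights. Neither theorem asserts weight sharing or a bound on the size of the weights.

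\begin{thebibliography}{9}

\bibitem[Attia and Koren(2025)]{attia}
A.~Attia and T.~Koren. Learning rate annealing improves tuning robustness in stochastic optimization. arXiv:2503.09411, 2025.

\bibitem[Bai et~al.(2023)]{bai}
Y.~Bai, F.~Chen, H.~Wang, C.~Xiong, and S.~Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. In \emph{NeurIPS}, 2023. arXiv:2306.04637.

\bibitem[Beck and Teboulle(2009)]{beck}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Bickel et~al.(2009)]{bickel}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37(4):1705--1732, 2009.

\bibitem[Cheng et~al.(2026)]{cgh}
Z.~Cheng, X.~Guo, and B.~Hambly. Transformers with signatures: Towards universal in-context learning in path space. arXiv:2611.31439, 2026.

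\bibitem[Negahban et~al.(2012)]{negahban}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27(4):538--557, 2012.

\bibitem[von Oswald et~al.(2023)]{vonoswald}
J.~von Oswald, E.~Niklasson, E.~Randazzo, J.~Sacramento, A.~Mordvintsev, A.~Zhmoginov, and M.~Vladymyrov. Transformers learn in-context by gradient descent. In \emph{ICML}, 2023. arXiv:2212.07677.

\bibitem[Zamani and Glineur(2023)]{zamani}
M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\end{thebibliography}

\appendix

\section{Tasks with Empty Support}\label{app:zero}

This appendix is not part of the proof. It shows that the last sentence of Theorem~\ref{thm:main} cannot be extended to $\beta_w^\star=0$.

\begin{prop}
Fix $B=3$, $R=s=c=1$, $\alpha=1/34$ and $\epsilon=0$. For every $C$ there are $N,P,\sigma$ and two tasks satisfying Assumptions~\ref{as:mom}--\ref{as:conc}, one with $\beta^\star=0$, such that for all small $\eTF$ no penalty and no outputs $\widehat y$, $\widehat\beta\in\cB$ satisfy \eqref{eq:risk} and \eqref{eq:lasso} on both tasks.
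\end{prop}

\begin{proof}
Let $N$ be large and even, $M=1$, $P=N+2$, $\sigma=N^{-1/4}$ and $a=N^{2/3}$. The first term on the right of \eqref{eq:risk} is then $r_N=\cO(N^{-3/2}\log N)$; in this proof implied constants depend only on $C$. At level one, a piecewise linear $Z$ can produce any sequence of features with first coordinate $1$. Write coefficient vectors as $(b,\theta,u)\in\R\times\R\times\R^N$.

\textbf{The tasks.}
The first task has $x_i=\beta^\star=(1,0,0)$, target $1$ and no noise. Its cone satisfies $\norm{(b,\theta,u)}^2\le17b^2$, so the assumptions hold.

The second task has target $0$ and $\beta^\star=0$. Let $U$ equal $a$ with probability $a^{-4}$ and $0$ otherwise. Let each $\zeta_i$ equal $1/2$ with probability $2/3$ and $-1$ otherwise, all these variables being independent. Set
\[
x_i=(1,(-1)^i\sigma,Ue_i),\quad \xi_i=(-1)^i\sigma\zeta_i\quad(i\le N),\qquad x_i=(1,1+U,0)\quad(i>N).
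\]
The assumptions hold because $\norm{x_i}\le2+U$, the cone is $\{0\}$, and the noise is centered and bounded by $\sigma$.

Suppose \eqref{eq:risk} and \eqref{eq:lasso} hold along a sequence $\eTF\to0$. There are finitely many prompts, so along a subsequence the coefficients converge on each prompt and the penalties converge to some $\lambda\in[0,\infty]$. The limiting coefficients minimize $J_\lambda$ on $\cB$ (they vanish if $\lambda=\infty$), and their prediction risk is at most $r_N$ on both tasks. On the first task this risk is $\min\{\lambda,1\}^2$, so $\lambda\le\sqrt{r_N}$. We show that the risk on the second task exceeds $r_N$.

\textbf{The case $\lambda=0$.}
On $\{U=0\}$, least squares gives $b=N^{-1}\sum_i\xi_i$ and $\theta=N^{-1}\sum_i\zeta_i$. The prediction $b+\theta$ has second moment $(1+\sigma^2)/(2N)$, so the risk is at least $1/(4N)>r_N$.

\textbf{The case $0<\lambda\le\sqrt{r_N}$.}
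Consider the event that $U=a$ and that $\zeta_i=1/2$ for at least $60\%$ of the indices of each parity. For large $N$ it has probability at least $a^{-4}/2$. Put $p_i=\xi_i-b-(-1)^i\sigma\theta$ and $t_i=|au_i-p_i|$. From $a|u_i|\ge|p_i|-t_i$ and $t_i^2/(2N)-\lambda t_i/a\ge-N\lambda^2/(2a^2)$ we get
\[
\frac a\lambda J_\lambda(b,\theta,u)\ge\sum_i|p_i|-\frac{N^2\lambda}{2a}.
\]
Since $|p_i|=\sigma|\zeta_i-\theta-(-1)^ib/\sigma|$, the triangle inequality within each parity class gives
\[
\sum_i|p_i|-\sigma\sum_i|\zeta_i-\tfrac12|
\ge\frac{N\sigma}{10}\sum_\pm\Big|\theta\pm\frac b\sigma-\frac12\Big|
\ge\frac{N\sigma}5\Big|\theta-\frac12\Big| .
\]
The point of $\cB$ with $b=0$, $\theta=1/2$ and $u_i=p_i/a$ has $\frac a\lambda J_\lambda=\sigma\sum_i|\zeta_i-\frac12|+\frac a2$. Hence every minimizer satisfies
\[
\Big|\theta-\frac12\Big|\le\frac5{N\sigma}\Big(\frac a2+\frac{N^2\lambda}{2a}\Big)=\cO(N^{-1/12}).
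\]
Its prediction $b+(1+a)\theta$ is therefore at least $a/4$, and the risk is at least $a^{-2}/32=N^{-4/3}/32>r_N$.
\end{proof}

\end{document}
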